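# Seeded PageRank Solution Paths Across Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution path of a seeded PageRank diffusion shows clusters of many sizes around one seed. We prove that the paths of different seeds fit together. In any unweighted undirected graph and for any volume $k\ge2$, each node can choose a label from its own solution paths, using shared random numbers and $O(k)$ probes of the graph. The labels define one partition of the network into single nodes and parts of volume at most $8k$. If some partition into single nodes and parts of volume at most $k$ cuts a fraction $\phi>0$ of the edges, then ours cuts an expected fraction $O(\sqrt{\phi\log k})$, without knowing $\phi$. On bounded-degree graphs with a fixed excluded minor the fraction is $O(\sqrt{\log k/k})$, which is optimal in the worst case up to the logarithm. For these graphs we obtain a partition oracle that cuts an expected fraction $\delta$ of the edges and finds a label with $O(\delta^{-2}\log(1/\delta))$ probes. We also show that the order in which nodes enter one seed's path obeys no local Cheeger inequality. The order in which seeds activate a typical node of a cluster does obey one, up to logarithmic factors, when the teleportation probability is comparable to the cluster's conductance.

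## 1 Introduction

Much of the structure of a large network lies in sets that are far larger than a neighborhood and far smaller than the graph. Seeded diffusions are a standard way to find such sets. Andersen, Chung and Lang [1] showed that if a set has volume $k$ and conductance $\phi$, then an approximate PageRank vector seeded at a typical member reveals a set of conductance $O(\sqrt{\phi\log k})$.

The accuracy $\varepsilon$ of that approximation acts as a 1-norm regularization parameter [10]. Gleich and Kloster [9] proposed to follow the solution as $\varepsilon$ varies. Their plots of these *solution paths* show nested communities around a seed, and they suggest that nodes might be grouped according to their paths.

A path describes the network as seen from one seed. The single-seed theory does not say whether different seeds see the same clusters, and the sets they return may overlap in arbitrary ways. The usual remedy is to remove clusters one after another, but then the cluster of a node depends on the earlier removals. We ask whether the paths themselves determine a good partition of the whole network, at every size.

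Our main result (Theorem 5.2) is that they do, in every unweighted undirected graph. Given a volume $k$, each node evaluates $O(\log k)$ of its own solution paths at $\varepsilon=1/(8k)$ and draws a label from the result. This reads $O(k)$ entries of the graph. The nodes share random numbers and nothing else. Every label class has volume at most $8k$, and when $k$ is less than the volume of the graph,
$$\phi_{8k}\ \le\ \mathbb E[\text{fraction of edges cut}]\ \le\ O\big(\sqrt{\phi_k\log k}\,\big).$$
Here $\phi_k$ is the smallest fraction cut by a partition into single nodes and parts of volume at most $k$. No assumption is made on the degrees or on the internal connectivity of the clusters.

The upper bound holds with a spectral quantity $\lambda_k\le\phi_k$ in place of $\phi_k$. On bounded-degree planar or minor-free graphs it becomes $O(\sqrt{\log k/k})$, within a factor $\sqrt{\log k}$ of the separator bound [21]. Local access to such a partition is called a *partition oracle* [13]. The best previous oracle that we know of uses a number of probes that is a polynomial of large degree in $1/\delta$, where $\delta$ is the fraction cut [19]. Ours uses $O(\delta^{-2}\log(1/\delta))$ probes for a label, and the square of that to list a part (Section 6).

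The proofs rest on one observation. Fix a node $v$ and regard its regularized PageRank value as a function of the *seed*. This function is subharmonic away from $v$ (Section 3). Thus regularization makes the diffusion local without making it rough across seeds. An arbitrary $\varepsilon$-accurate approximation need not have this property.

The same observation explains what the order of entry into the path reveals (Section 4). For a fixed seed, this order can miss every small cluster, even in a binary tree. For a typical fixed node of a cluster, the order in which seeds activate it satisfies a local Cheeger inequality with extra logarithmic factors, provided the teleportation probability is comparable to the conductance. Sections 5 and 6 do not depend on Section 4.

## 2 Technical preliminaries

Let $G=(V,E)$ be a finite, simple, connected, undirected graph with $n\ge2$ nodes. It has adjacency matrix $A$, degrees $d_v$, degree matrix $D$ and Laplacian $L=D-A$. For $S\subseteq V$ let $\operatorname{vol}(S)=\sum_{v\in S}d_v$, let $\partial S$ be the set of edges leaving $S$, and put $\phi(S)=|\partial S|/\operatorname{vol}(S)$. This is the conductance of $S$ whenever $S$ has at most half of the volume. For $f:V\to\mathbb R$ put
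$$\mathcal E(f)=\sum_{st\in E}(f(s)-f(t))^2,\qquad \|f\|^2=\sum_s d_sf(s)^2 .$$

We write $e_v$ for a standard basis vector and $(X_i)$ for the simple random walk. Inequalities between vectors are entrywise. Implied constants are absolute unless we say otherwise. A *probe* returns the degree of a node or one entry of its adjacency list.

### 2.1 PageRank and its solution path

Fix $\alpha\in[0,1)$, and set $\beta=1-\alpha$ and $Q=D-\alpha A$. For $U\subseteq V$, let $K_U$ be the inverse of the principal submatrix $Q_{UU}$, padded with zeros. Then
$$K_U(s,v)=\frac1{d_v}\sum_{i\ge0}\alpha^i\,\mathbb P_s(X_i=v\text{ and }X_0,\dots,X_i\in U).$$
This matrix is symmetric, nonnegative and increasing in $U$. It satisfies
$$QK_U(\cdot,v)\le e_v, \tag{2.1}$$
because the two sides agree on $U$ and the left side is nonpositive off $U$. Put $t_U(v)=\sum_ud_uK_U(u,v)$, so that $t_V(v)=1/\beta$.

The degree-normalized PageRank vector with seed $s$ is $g_\alpha(s,\cdot)$, where $g_\alpha=\beta K_V$. It satisfies $\sum_vd_vg_\alpha(s,v)=1$.

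For $\varepsilon>0$, let $y(s,\cdot)=y_{\alpha,\varepsilon}(s,\cdot)$ minimize $\frac12y^TQy-y_s+\varepsilon\sum_vd_vy_v$ over $y\ge0$. Equivalently, it is the unique solution of
$$y=\big(D^{-1}(e_s+\alpha Ay)-\varepsilon\big)_+ . \tag{2.2}$$
As $\varepsilon$ varies, this is the exact solution path of [9]. Its support $S(s)$ is the *active set*. The following facts are standard (see [5, 8, 12]), and we include their short proofs.

**Lemma 2.1.**

(a) $y(s,v)=\max_{U\subseteq V}\{K_U(s,v)-\varepsilon t_U(v)\}$.

(b) $g_\alpha-\varepsilon\le\beta y\le g_\alpha$.

(c) $\operatorname{vol}(S(s))\le1/\varepsilon$. Moreover, $y$ is nondecreasing in $\alpha$ and nonincreasing in $\varepsilon$.

(d) The vector $y(s,\cdot)$ can be computed exactly with $O(1+\varepsilon^{-3})$ arithmetic operations. The computation reads only $d_s$, the adjacency lists of $S(s)$, and the degrees of the nodes on those lists.

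*Proof.* Write $y=y(s,\cdot)$ and $y_U=K_U(e_s-\varepsilon d)$. By (2.2), $Qy\ge e_s-\varepsilon d$, with equality on $S(s)$. Replacing $y$ by zero off $U$ can only increase $Qy$ on $U$. Multiplying by $K_U\ge0$ gives $y\ge y_U$, with equality for $U=S(s)$. This proves (a). Part (b) follows from the choice $U=V$ and from $K_U\le K_V$.

The residual $e_s-Qy$ equals $\varepsilon d$ on $S(s)$ and is nonnegative elsewhere. Its entries sum to $1-\beta\sum_vd_vy_v\le1$, which bounds the volume. Monotonicity follows by iterating the monotone contraction (2.2) from zero.

For (d), start with $U=\emptyset$. While some $v\notin U$ has $(e_s+\alpha Ay_U)_v>\varepsilon d_v$, add it to $U$. Such a node is active, because $y_U\le y$. Adding it increases $y_U$ by a positive multiple of $K_{U\cup\{v\}}e_v$, so $y_U$ stays nonnegative. The final vector therefore solves (2.2). There are at most $1/\varepsilon$ steps, and each updates $K_U$ with $O(\varepsilon^{-2})$ operations. ∎

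By (a), node $v$ is active for seed $s$ exactly when $\varepsilon$ is less than the *entry time*
$$\gamma(s,v)=\max_{U\ni v}\frac{K_U(s,v)}{t_U(v)}\ \le\ 1. \tag{2.3}$$

### 2.2 Partitions at a given size

Call a set *$k$-small* if it has volume at most $k$ or is a single node. Let $\phi_k$ be the least fraction of edges cut by a partition of $V$ into $k$-small sets.

We also use a relaxation in which the parts may overlap. Define
$$\lambda_k=\inf\ \frac1{\operatorname{vol}(V)}\sum_i\mathcal E(\psi_i).$$
The infimum is over finite families of functions $\psi_i$ with $k$-small supports such that $\sum_i\psi_i(s)^2=1$ for every $s$. The indicators of a partition form such a family, so $\lambda_k\le\phi_k\le1$.

## 3 The path as a function of the seed

A solution path plot displays a row $y(s,\cdot)$. We study the columns $y(\cdot,v)$. Each entry of a column comes from a different optimization problem, with its own active set. Even so, a column satisfies a simple linear inequality.

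**Lemma 3.1.** For every $v$ we have $Qy(\cdot,v)\le e_v$, and $Q\gamma(\cdot,v)\le0$ on $V\setminus\{v\}$. Both statements also hold with $L$ in place of $Q$.

*Proof.* Suppose $f=\max_if_i$ and $f(s)=f_i(s)$. The off-diagonal entries of $Q$ and $L$ are nonpositive, so
$$(Qf)(s)\le(Qf_i)(s)\quad\text{and}\quad(Lf)(s)\le(Lf_i)(s). \tag{3.1}$$
It therefore suffices to check each function in the maxima of Lemma 2.1(a) and (2.3). The number $t_U(v)$ does not depend on the seed, and $Q$ maps nonnegative constants to nonnegative vectors. Both claims about $Q$ now follow from (2.1). Finally, $Lf\le Qf$ whenever $f\ge0$. ∎

An inequality of this kind limits how much a function can vary along edges.

**Lemma 3.2.** Let $f\ge0$ satisfy $Lf\le\kappa e_v$ with $\kappa\ge0$. Let $\eta>0$ and $\Lambda\ge\log(1+\max f/\eta)$. For every $C\subseteq V$,
$$\sum_{\substack{st\in E\\ s,t\in C}}\frac{(f(s)-f(t))^2}{f(s)+f(t)+2\eta}\ \le\ \frac\Lambda2\Big(\kappa\,1_C(v)+\sum_{st\in\partial C,\ t\notin C}f(t)\Big).$$

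*Proof.* Put $\ell=\log(1+f/\eta)$, so that $0\le\ell\le\Lambda$. For $a,b>0$ we have $(a-b)(\log a-\log b)\ge2(a-b)^2/(a+b)$. Hence twice the left side is at most
$$\sum_{\substack{st\in E\\ s,t\in C}}(f(s)-f(t))(\ell(s)-\ell(t))=\sum_{s\in C}\ell(s)\Big[(Lf)(s)+\sum_{t\sim s,\ t\notin C}(f(t)-f(s))\Big].$$
Now use $Lf\le\kappa e_v$ and $f(s)\ge0$. ∎

## 4 What the entry order reveals

It is natural to hope that the active sets along a path include a good cluster, as they do in some random graph models [12]. This is false in general, but a version of it holds when the matrix of entry times is transposed.

### 4.1 A fixed seed

In a complete binary tree, a proper subtree of volume $k$ formed by a node and its descendants has $\phi=1/k$. The active sets miss these clusters.

**Proposition 4.1.** In the complete binary tree of height $h$, for every seed, every $\alpha\in(0,1)$ and every $\varepsilon$, a nonempty active set $S$ with $|S|\le2^{h/2}$ has $\phi(S)\ge1/27$.

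*Proof.* By (2.2), each active node other than the seed $s$ has a neighbor of larger value. So $S$ is connected and contains $s$. If $S$ contains no leaf, counting degrees gives $|\partial S|\ge|S|$, and we are done.

Otherwise, let $u$ be the lowest common ancestor of $s$ and all the active leaves, and let $j$ be its height. Let $W$ be the set of nodes outside the subtree of $u$, and put $S'=S\cap W$. Since $S'$ contains no leaf, counting degrees gives $|\partial S|\ge\max(1,|S'|)$. Also $\operatorname{vol}(S)\le3(|S'|+2^{j+1})$. This settles the case $j\le1$. For $j\ge2$ it suffices to show that $|S'|\ge2^{j-2}$.

Some branch $B$ below $u$ avoids $s$ and contains an active leaf. By symmetry all of $B$ is active, so $2^j\le|S|$ and $h\ge2j$. Consider the path at the entry time $\varepsilon'>\varepsilon$ of the leaves of $B$. Let $a_0,\dots,a_{j-2}$ be its values on the nonleaf levels of $B$. By continuity, $\alpha a_{j-2}=\varepsilon'$.

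Root $W$ at the parent of $u$. Since $h\ge2j$, its nodes of depth at most $j-2$ all have degree 3. Assign $a_i$ to depth $i\le j-2$, and zero to all deeper nodes. Given the value at $u$, this assignment solves (2.2) on $W$, and that solution is unique. So $2^{j-2}$ nodes of $W$ are active at $\varepsilon'$, and they remain active at $\varepsilon$. ∎

Letting $h$ grow shows that active sets satisfy no Cheeger inequality with a volume bound independent of $n$.

### 4.2 A fixed target

Now fix $v$ and sort the seeds by how early they activate it. For a given $\alpha$ this is a single ordering, and the next theorem applies to it at every volume.

**Theorem 4.2.** Let $\beta=1-\alpha\le\phi\le1/16$, and let $C$ have volume $k\ge2$ and $\phi(C)\le\phi$. For every $v$ in a subset of $C$ of volume at least $k/2$, some nonempty set $R=\{s:\gamma(s,v)>\theta\}$ satisfies
$$\phi(R)=O\Big(\sqrt{\phi\log^3k}\Big),\qquad \operatorname{vol}(R)=O\big((\phi/\beta)\,k\log k\big).$$

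*Proof.* Write $\gamma_v=\gamma(\cdot,v)$. We bound the size of $\gamma_v$, build a cutoff function that vanishes at $v$, and then test subharmonicity against that cutoff.

**Size of the columns.** Lemma 2.1(b) and (c) give
$$\gamma\ge g_{\alpha'}\quad\text{for all }\alpha'\le\alpha. \tag{4.1}$$
By Lemma 2.1(c), the set $\{v:\gamma(s,v)>x\}$ has volume at most $1/x$. Therefore
$$W(s):=\sum_{v\in C}d_v\gamma_v(s)\le\int_0^1\min(k,1/x)\,dx=1+\log k. \tag{4.2}$$
By Lemma 3.1, $QW\le0$ off $C$. Summing over $V\setminus C$ gives $\beta\sum_{s\notin C}d_sW(s)\le|\partial C|\max W$. Hence
$$\sum_{v\in C}d_v\sum_sd_s\gamma_v(s)=O\big((\phi/\beta)\,k\log k\big). \tag{4.3}$$

**A cutoff function.** Put $\sigma=16\phi$ and $a=1-\sigma$. Let $q=\sigma K_C$, where $K_C$ is formed with $a$ in place of $\alpha$. Then $q\le g_a\le1$, and $Lq(\cdot,u)\le\sigma e_u$ by (2.1). Define
$$w_v(s)=\sum_{u\in C}d_u\frac{(q(v,u)-q(s,u))_+^2}{q(v,u)+1/k}.$$
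This function is nonnegative and vanishes at $s=v$.

For $c>0$, the convex function $F(x)=(c-x)_+^2/c$ has $-2\le F'\le0$ on $(0,\infty)$. It also satisfies $|F'(x')-F'(x)|\le2|x'-x|/\max(x,x')$. Thus
$$F(x')-F(x)\le F'(x)(x'-x)+\frac{4(x'-x)^2}{x+x'}.$$
Apply this with $c=q(v,u)+1/k$, $x=q(s,u)+1/k$ and $x'=q(t,u)+1/k$. Summing over $u$ and over the neighbors $t$ of $s$ gives $-(Lw_v)(s)\le B(s)$, where
$$B(s)=2\sigma d_s1_C(s)+4\sum_{t\sim s}\sum_{u\in C}d_u\frac{(q(s,u)-q(t,u))^2}{q(s,u)+q(t,u)+2/k}.$$
The function $B$ does not depend on $v$. Lemma 3.2, applied on all of $V$, gives $\sum_sB(s)=O(\phi k\log k)$. Set $b_v=\sum_sB(s)\gamma_v(s)$. By (4.2),
$$\sum_{v\in C}d_vb_v=O(\phi k\log^2k). \tag{4.4}$$

**Good targets.** The function $N(v)=\sum_ud_uq(v,u)$ is at most 1, vanishes off $C$, and satisfies $(D-aA)N=\sigma d$ on $C$. Summing this equation over $C$ gives
$$\sum_{v\in C}d_v(1-N(v))\le|\partial C|/\sigma\le k/16.$$
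Apply Markov's inequality to this bound, to (4.3) and to (4.4). On a subset of $C$ of volume at least $k/2$ we obtain
$$N(v)\ge\tfrac12,\qquad \sum_sd_s\gamma_v(s)=O\big((\phi/\beta)\log k\big),\qquad b_v=O(\phi\log^2k). \tag{4.5}$$
Fix such a $v$, and call $d_uq(v,u)$ the *mass* of $u$. Let $x_v$ be the largest number for which $Z=\{u:q(v,u)\ge x_v\}$ has mass at least $1/8$.

**The cutoff is large where $\gamma_v$ is small.** Put $a'=1-\sigma/2\le\alpha$. We have $a\le a'^2$ and $(i+1)(1-a')a'^i\le1$. Comparing power series therefore gives
$$\sum_ud_u\,g_a(s,u)g_a(u,v)\le4g_{a'}(s,v).$$
Suppose $\gamma_v(s)<x_v/64$. Then this inequality and (4.1) force $\sum_{u\in Z}d_uq(s,u)<1/16$. So $\sum_{u\in Z}d_u(q(v,u)-q(s,u))_+\ge1/16$. Since $\sum_{u\in Z}d_u(q(v,u)+1/k)\le2$, Cauchy–Schwarz gives $w_v(s)\ge1/512$.

**Energy.** Let $0<h\le x_v/64$, and put $\bar\gamma=\min(\gamma_v,h)$. Let $\Phi(x)=x^2/(2h)$ for $0\le x\le h$, and $\Phi(x)=x-h/2$ for $x>h$. Then $0\le\Phi(x)\le x$ and $\Phi'\ge0$. Also, $\Phi(x')$ exceeds its tangent at $x$ by at least $(\min(x',h)-\min(x,h))^2/(2h)$. For $s\ne v$, Lemma 3.1 thus gives
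$$-(L\Phi(\gamma_v))(s)\ge\frac1{2h}\sum_{t\sim s}(\bar\gamma(t)-\bar\gamma(s))^2 .$$
Multiply by $w_v(s)$ and sum over $s$, recalling that $w_v(v)=0$. By the symmetry of $L$, the left side sums to at most $b_v$. Every edge along which $\bar\gamma$ changes has an endpoint with $\gamma_v<h$, and there $w_v\ge1/512$. Hence
$$\mathcal E(\bar\gamma)\le1024\,h\,b_v. \tag{4.6}$$

**The sweep.** The nodes with $1/(8k)\le q(v,u)\le x_v$ have mass at least $\frac12-\frac18-\frac18$. Split this range into $O(\log k)$ dyadic intervals. We find $x\in[1/(8k),x_v]$ such that $\{u:q(v,u)\ge x\}$ has volume $\Omega(1/(x\log k))$. By (4.1), $\gamma_v\ge x$ on this set.

Take $h=x/64$ and $f=(\bar\gamma-h/2)_+$. Then $\|f\|^2=\Omega(h/\log k)$. By (4.5) and (4.6), $\mathcal E(f)/\|f\|^2=O(\phi\log^3k)$.

The standard Cheeger rounding gives a nonempty set $R=\{f>\theta'\}$, with $\theta'\ge0$, such that $\phi(R)^2\le2\mathcal E(f)/\|f\|^2$. This is a level set of $\gamma_v$ at a threshold of at least $h/2=\Omega(1/k)$. Its volume is bounded by (4.5) and Markov's inequality. ∎

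## 5 Algorithm

We now turn the paths into a partition. Lemma 3.2 will show that adjacent seeds have similar solutions in absolute terms. To make the difference small in relative terms, we must also show that few seeds have solutions of small total mass. We begin with the inequality that does this.

### 5.1 An inequality for median exit times

Fix $C\subseteq V$, and let $\tau$ be the first time the walk is outside $C$. For $s\in C$, let $m(s)\ge1$ be the largest integer with $\mathbb P_s(\tau\ge m(s))\ge1/2$. Then also $\mathbb P_s(\tau\le m(s))\ge1/2$. If $C=V$, put $m(s)=\infty$.

We need the median because regularization can erase the rare long walks that dominate the mean.

**Lemma 5.1.** Every $\psi$ that vanishes off $C$ satisfies
$$\sum_{s\in C}\frac{d_s\psi(s)^2}{m(s)}\le96\,\mathcal E(\psi).$$

*Proof.* We may assume $C\ne V$. For $Z\subseteq C$, let $\operatorname{cap}(Z)$ be the minimum of $\mathcal E(f)$ over functions equal to 1 on $Z$ and 0 off $C$. The minimizer is $f(x)=\mathbb P_x(\text{the walk visits }Z\text{ before time }\tau)$. Summation by parts gives
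$$\operatorname{cap}(Z)=\sum_{x_0x_1\in\partial C,\ x_1\in C}f(x_1).$$

An *excursion* is a walk $x_0,x_1,\dots,x_{\ell+1}$, with $\ell\ge1$, whose two ends lie outside $C$ and whose other nodes lie in $C$. Give it weight $\prod_{i=1}^\ell d_{x_i}^{-1}$. By the last formula, the excursions that visit $Z$ have total weight $\operatorname{cap}(Z)$.

Mark a position $i$ with $x_i=s\in C$, and read the excursion backward and forward from there. This gives a pair of walks from $s$, each stopped on leaving $C$, and every such pair arises exactly once. The weight of the excursion is $d_s$ times the probability of the pair. The two exit times $\tau,\tau'$ satisfy $\ell=\tau+\tau'-1$. For independent walks we therefore have
$$\sum_{s\in Z}d_s\,\mathbb E_s\frac1{\tau+\tau'-1}=\sum_{\text{excursions}}\text{weight}\cdot\frac{\text{number of visits to }Z}{\ell}\le\operatorname{cap}(Z).$$
With probability at least $1/4$, both exit times are at most $m(s)$. Hence
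$$\sum_{s\in Z}\frac{d_s}{m(s)}\le8\operatorname{cap}(Z). \tag{5.1}$$

For $i\in\mathbb Z$, put $Z_i=\{|\psi|\ge2^i\}$ and $f_i=\min\{(|\psi|-2^{i-1})_+,\,2^{i-1}\}$. Then $\operatorname{cap}(Z_i)\le4^{1-i}\mathcal E(f_i)$. Along each edge, the differences of the $f_i$ have one sign and add up to the difference of $|\psi|$. So $\sum_i\mathcal E(f_i)\le\mathcal E(\psi)$. Finally, $\psi^2\le3\sum_i4^i1_{Z_i}$. Combining these facts with (5.1) gives the constant $3\cdot8\cdot4=96$. ∎

### 5.2 The path partition

The inputs are an integer $k\ge2$ and an integer $J\ge0$, whose default value is $\lceil2\log_2k\rceil$. Put $\varepsilon=1/(8k)$. For $0\le j\le J$, write $y_j$, $g_j$ and $S_j$ for the objects of Section 2.1 with $\alpha=1-2^{-j}$. Each node $v$ has an independent standard exponential variable $\xi_v$, and all seeds use the same variables.

**Path partition algorithm.** The label of a node $s$ is found as follows.

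1. Compute $y_j(s,\cdot)$ for $j=0,\dots,J$.
2. Form $z(s,v)=\max_{0\le j\le J}\big(y_j(s,v)-2^j\varepsilon\big)_+$.
3. If $z(s,\cdot)=0$, leave $s$ unlabeled, in a part of its own.
4. Otherwise, label $s$ with the node $v$ that maximizes $d_vz(s,v)/\xi_v$.

Nodes with the same label form a part. The amount subtracted in Step 2 is the error bound of Lemma 2.1(b), and subtracting it keeps the parts small. The maximum over $j$ lets each seed use the diffusion length suited to its own region.

**Theorem 5.2.** Let $G$ be as in Section 2, let $\beta=2^{-J}$, and let $\Lambda=\log(1+8k/\beta)$. The path partition has the following properties.

(a) The part with label $v$ lies in $S_J(v)$. In particular, every part is $8k$-small.

(b) The label of any node can be computed with at most $16k+1$ probes and $O((J+1)k^3)$ arithmetic operations. Its whole part can be listed with $O(k^2)$ probes.

(c) The expected fraction of edges cut is $O\big(\sqrt{(\lambda_k+\beta)\Lambda}\big)$. For the default $J$ and $k<\operatorname{vol}(V)$, this is $O(\sqrt{\lambda_k\log k})$, and hence $O(\sqrt{\phi_k\log k})$.

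(d) For every set $C$ with $\operatorname{vol}(C)\le k$ and $\phi(C)\le\beta$, the expected number of cut edges with an endpoint in $C$ is $O(\sqrt{\beta\Lambda})\operatorname{vol}(C)$.

Part (d) assumes nothing about the rest of the graph. It therefore applies to the good clusters of a network that has no good partition.

*Proof.* We first treat volume and locality. We then bound the mass of a seed from below and the variation along edges from above, and combine the two.

**Volume.** Suppose $s$ has label $v$. Then $2^{-j}y_j(s,v)>\varepsilon$ for some $j$. By Lemma 2.1(b) and the symmetry of $g_j$, we get $g_j(v,s)>\varepsilon$. Applying Lemma 2.1(b) again, now with seed $v$, gives $y_j(v,s)>0$. Thus $s\in S_j(v)\subseteq S_J(v)$, and this set has volume at most $8k$. This proves (a).

**Probes.** All the sets $S_j(s)$ lie in $S_J(s)$. By Lemma 2.1(d), Step 1 reads at most $8k$ adjacency entries and $8k+1$ degrees in total, and it has the stated arithmetic cost. To list the part with label $v$, compute $S_J(v)$ and then the label of each of its nodes. This proves (b).

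**Mass.** Put $T(s)=\sum_vd_vz(s,v)$. Since $z\le y_J\le g_J/\beta$, we have
$$z(s,v)\le1/\beta,\qquad T(s)\le1/\beta. \tag{5.2}$$

Let $s\in C$ with $\operatorname{vol}(C)\le k$, and define $\tau$ and $m(s)$ for this $C$. Choose the largest $j\le J$ with $2^j\le m(s)$. The series for $g_j$ gives
$$\sum_{v\in C}d_vg_j(s,v)\ \ge\ \mathbb E_s\big[1-(1-2^{-j})^\tau\big]\ \ge\ \tfrac12(1-e^{-1})\ >\ \tfrac5{16}.$$
By Lemma 2.1(b), $z(s,v)\ge2^j(g_j(s,v)-2\varepsilon)$. Multiply by $d_v$, sum over $C$, and use $2\varepsilon k=1/4$. We obtain
$$T(s)\ \ge\ \frac{2^j}{16}\ \ge\ \frac{\min\{m(s),1/\beta\}}{32}\ \ge\ \frac1{32}. \tag{5.3}$$
Lemma 5.1 now shows that, for every $\psi$ whose support has volume at most $k$,
$$\sum_{s:\ \psi(s)\ne0}\frac{d_s\psi(s)^2}{T(s)}\le32\big(96\,\mathcal E(\psi)+\beta\|\psi\|^2\big). \tag{5.4}$$

**Variation along edges.** By Lemma 3.1, each function $f=y_j(\cdot,v)-2^j\varepsilon$ satisfies $Lf\le e_v$. So does the zero function. By (3.1), their maximum satisfies
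$$Lz(\cdot,v)\le e_v.$$
In particular, combining the $J+1$ diffusions costs nothing here.

For an edge $st$, define
$$\Gamma_{st}=\sum_vd_v\frac{(z(s,v)-z(t,v))^2}{z(s,v)+z(t,v)+2\varepsilon}.$$
Apply Lemma 3.2 to each column with $\eta=\varepsilon$, multiply by $d_v$, and sum over $v$. By (5.2), for every $C\subseteq V$,
$$\sum_{\substack{st\in E\\ s,t\in C}}\Gamma_{st}\le\frac\Lambda2\Big(\operatorname{vol}(C)+\frac{|\partial C|}\beta\Big). \tag{5.5}$$

**Cutting one edge.** Let $p_{st}$ be the probability that the edge $st$ is cut. Suppose $d_s\le k$, so that $T(s)\ge1/32$ by (5.3). Put $a_v=d_vz(s,v)$, $b_v=d_vz(t,v)$ and $M=\sum_v\max(a_v,b_v)\ge T(s)$.

Suppose $a_v,b_v>0$. Up to ties, both endpoints choose $v$ exactly when $\xi_u>\xi_v\max(a_u/a_v,\,b_u/b_v)$ for all $u\ne v$. This event has probability
$$\frac1{\sum_u\max(a_u/a_v,\ b_u/b_v)}\ \ge\ \frac{\min(a_v,b_v)}M .$$
Summing over $v$ gives $p_{st}\le\sum_v|a_v-b_v|/M$. This also holds when $t$ is unlabeled, since the right side is then 1.

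The supports of $a$ and $b$ have total volume at most $2/\varepsilon$. By Cauchy–Schwarz and $M\ge1/32$,
$$\Big(\sum_v|a_v-b_v|\Big)^2\le\Gamma_{st}\,(T(s)+T(t)+4)\le130\,\Gamma_{st}M .$$
Therefore
$$p_{st}\le\sqrt{130\,\Gamma_{st}/T(s)}. \tag{5.6}$$

**The whole graph.** Take a family $(\psi_i)$ as in Section 2.2, with $\sum_i\mathcal E(\psi_i)=\lambda\operatorname{vol}(V)$ and $\lambda\le1$. Twice the expected number of cut edges equals
$$\sum_i\sum_s\psi_i(s)^2\sum_{t\sim s}p_{st}.$$
A function supported on one node $s$ contributes at most $d_s\psi_i(s)^2=\mathcal E(\psi_i)$. All such functions together contribute at most $\lambda\operatorname{vol}(V)$.

The remaining functions have supports of volume at most $k$. By (5.6) and Cauchy–Schwarz, they contribute at most
$$\Big(130\sum_s\sum_{t\sim s}\Gamma_{st}\Big)^{1/2}\Big(\sum_{i\text{ remaining}}\ \sum_{s:\ \psi_i(s)\ne0}\frac{d_s\psi_i(s)^2}{T(s)}\Big)^{1/2}.$$
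The first bracket is at most $130\Lambda\operatorname{vol}(V)$, by (5.5) with $C=V$. The second is $O(\lambda+\beta)\operatorname{vol}(V)$, by (5.4) and $\sum_i\|\psi_i\|^2=\operatorname{vol}(V)$. Divide by $\operatorname{vol}(V)=2|E|$ and let $\lambda$ tend to $\lambda_k$. This gives the first bound in (c).

For the default $J$ we have $\beta\le k^{-2}$ and $\Lambda=O(\log k)$. It remains to check that $\lambda_k\ge k^{-2}$ when $k<\operatorname{vol}(V)$. Let $\psi$ have a support of volume at most $k$. A path of at most $k$ edges joins a maximum of $|\psi|$ to a zero of $\psi$. Hence $\|\psi\|^2\le k\max\psi^2\le k^2\mathcal E(\psi)$. A function supported on one node has $\|\psi\|^2=\mathcal E(\psi)$. Summing over the family completes the proof of (c).

**One cluster.** Let $C$ be as in (d). The right side of (5.5) is at most $\Lambda\operatorname{vol}(C)$. Inequality (5.4) with $\psi=1_C$ gives $\sum_{s\in C}d_s/T(s)=O(\beta)\operatorname{vol}(C)$. By (5.6) and Cauchy–Schwarz, the expected number of cut edges inside $C$ is $O(\sqrt{\beta\Lambda})\operatorname{vol}(C)$. The boundary adds at most $\beta\operatorname{vol}(C)$ edges. ∎

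Active sets are nested, so the probes used for volume $k$ also determine a node's labels at every smaller volume. The same variables $\xi_v$ can be used throughout.

The fraction of edges cut equals the average of $\phi(P)$, where $P$ is the part containing a node drawn in proportion to its degree. Thus (c) has the form of the guarantee in [1], with the added property that all seeds agree on the clusters.

## 6 Results on planar and minor-free networks

Let $G$ have maximum degree $\Delta$ and exclude a fixed graph $H$ as a minor. We use two published results, whose constants $r_0$ and $c>0$ depend only on $H$.

- *Spreading weights* [15]. For every integer $r\ge r_0$ there is $\omega:V\to[0,\infty)$ with $\sum_v\omega(v)^2\le n$ and the following property. If each edge $uv$ has length $\omega(u)+\omega(v)$, then every set of $r$ nodes has diameter at least $c\sqrt r$.
- *Padded partitions* [7, 16]. For any nonnegative edge lengths and any $R>0$, there is a random partition into sets of diameter less than $R$ with the following property. For each node, with probability at least $1/2$, the ball of radius $cR$ around it lies in its part.

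Diameters are measured in the shortest-path metric of $G$.

**Corollary 6.1.** On such a graph, the path partition with the default $J$ cuts an expected fraction $O_H\big(\Delta\sqrt{\log k/k}\big)$ of the edges. For fixed $H$ and $\Delta$, an expected fraction at most $\delta\le1/2$ is achieved with $k=O(\delta^{-2}\log(1/\delta))$. A label then costs $O(k)$ probes, and a whole part costs $O(k^2)$.

*Proof.* By Theorem 5.2, it suffices to show that $\lambda_k=O_H(\Delta^2/k)$. Put $r=\lfloor k/\Delta\rfloor$. We may assume $r\ge r_0$, since $\lambda_k\le1$. Take the spreading weights for $r$ and a padded partition with $R=c\sqrt r$. Every part has fewer than $r$ nodes, and hence volume at most $k$.

For each possible partition $\mathcal P$ and each part $B\in\mathcal P$, define
$$F_{\mathcal P,B}(u)=\sqrt{\mathbb P(\mathcal P)}\ \min\Big\{1,\ \frac{\operatorname{dist}(u,V\setminus B)}{cR}\Big\}.$$
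This function is supported in $B$. The vector $F(u)$ of all these values satisfies $\frac12\le|F(u)|^2\le1$. Along an edge $uv$, at most two coordinates change for each $\mathcal P$, so
$$|F(u)-F(v)|^2\le\frac{2(\omega(u)+\omega(v))^2}{(cR)^2}.$$
Normalizing each $F(u)$ to unit length increases these distances by at most a constant factor. The coordinates of the normalized map form a family as in Section 2.2. Since $\sum_{uv\in E}(\omega(u)+\omega(v))^2\le2\Delta n$, its total energy is $O_H(\Delta n/r)$. Finally, $\operatorname{vol}(V)\ge n$. ∎

On a large square grid, every partition into sets of volume $O(k)$ cuts a fraction $\Omega(k^{-1/2})$ of the edges. For bounded-degree planar graphs, the bound is therefore optimal up to $\sqrt{\log k}$, even among algorithms that read the whole graph.

The partition also gives a tester, which never needs to list a part.

**Corollary 6.2.** Fix $\Delta$ and a connected graph $H$ with at least one edge, and let $0<\delta\le1/2$. The input is a possibly disconnected graph of maximum degree $\Delta$, accessed by probes and uniform node samples. Then $O(\delta^{-3}\log(1/\delta))$ probes distinguish, with probability $2/3$, graphs with no $H$ minor from graphs that need more than $\delta n$ edge deletions to have none.

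*Proof.* Apply the path partition to each component, leaving isolated nodes alone. Call a node *bad* if it meets a cut edge, or if it has a label $v$ such that $S_J(v)$ induces a graph with an $H$ minor. Deciding this takes $O(k)$ probes.

If there is no $H$ minor, then for a suitable $k=O(\delta^{-2}\log(1/\delta))$ a uniform node is bad with probability at most $\delta/(2\Delta)$.

In any graph, deleting the edges at bad nodes leaves no $H$ minor, by Theorem 5.2(a). So if more than $\delta n$ deletions are needed, a uniform node is bad with probability more than $\delta/\Delta$. The two cases are separated by $O(1/\delta)$ independent trials. ∎

## 7 Related work

The variational form of the push method is due to Gleich and Mahoney [10] and was developed in [8]. Ha, Fountoulakis and Mahoney [12] prove that the path is monotone and study its active sets in random graphs. Several recent papers reduce or remove the dependence on $1/(1-\alpha)$ in the cost of one local diffusion [6, 25, 26]. Li, Xu, Yang and Zhou [24] obtain the guarantee of [1] in time $k^{1+o(1)}$. These results return one cluster for one seed, and they do not make the answers of different seeds consistent.

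Partition oracles were introduced by Hassidim, Kelner, Nguyen and Onak [13]. For bounded-degree minor-free graphs, their exponential number of probes was reduced to quasi-polynomial by Levi and Ron [20] and to polynomial by Kumar, Seshadhri and Stolman [19]. The last of these is the closest earlier work. It also uses truncated diffusions, and it obtains consistency by locally simulating a global procedure that removes clusters in phases. The same authors gave the first polynomial tester for minor-closed properties [18]. Spectral clustering oracles [11, 14] give consistent answers as well, but they assume that the clusters are expanders, and their cost grows with $n$.

Several of our tools are borrowed.

- Formula (2.3) is a Gittins index, and Lemma 2.1(a) is the corresponding optimal stopping formula.
- A related duality between the rows and columns of exit frequency matrices, for a fixed target distribution, appears in Beveridge and Lovász [3].
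- Lemma 3.2 uses Moser's logarithmic test function. Bounding the distance between walks from adjacent nodes by an entropy is the method of [2].
- Rounding with shared randomness goes back to [4, 17], and the exponential version that we use is analyzed in [23].
- The last step of Lemma 5.1 is Maz'ya's truncation argument [22].
- The bound on $\lambda_k$ in Section 6 is a variant of the test function construction of [15].

## 8 Conclusions and discussion

Regularized PageRank is local as a function of the node and subharmonic, away from that node, as a function of the seed. Together, these properties let separately computed solution paths define a partition at any size, with a Cheeger-type guarantee and a number of probes linear in the volume bound.

The results have several limits. The linear bound counts probes, while our exact implementation uses $O(k^3\log k)$ arithmetic operations for the default $J$. The partitions for different $k$ need not be nested. The guarantee for an individual cluster requires choosing $J$ to suit its conductance, although the guarantee for the whole graph does not. Finally, we do not know whether the factor $\sqrt{\log k}$ can be removed on planar graphs, or whether the logarithms in Theorem 4.2 are needed.
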